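# Orthonormal bases of large invariant subspaces at nearly the cost of filtering

Claude

*Autonomous unpublished manuscript*

**Abstract.** When an invariant subspace of large dimension $k$ is computed for a sparse symmetric matrix of order $n$, the $nk^2$ operations spent on orthogonalization eventually dominate. This paper shows that polynomial filtering can remove this term. Let the spectrum be scaled to lie inside $(-1,1)$, and measure distances in the angle $\arccos\lambda$. Given an interval and a resolution $\delta$, let $M$ bound the number of eigenvalues in any window of width $\delta$ in or near the interval. We give a randomized algorithm that computes, to high accuracy, an orthonormal basis of a subspace which contains all eigenvectors belonging to the interval and has no component along those farther than $\delta$ from it. The algorithm uses $\tilde O(M/\delta)$ matrix-vector products and $\tilde O(nM/\delta)$ other operations, with logarithmically many bits of precision. Eigenvalues may be multiple or clustered in any way. In particular, if the $k$ wanted eigenvalues are separated from the others by a fixed fraction of the width of the spectrum, the cost is $\tilde O(k)$ products and $\tilde O(nk)$ other operations, which is the size of the output up to logarithmic factors.

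**Key words.** polynomial filtering, invariant subspace, orthogonalization, filter diagonalization, Minami estimate, finite precision

**AMS subject classifications.** 65F15, 65F25, 65F50, 68W20

## 1. Introduction

Several applications call for an orthonormal basis of an invariant subspace of a symmetric matrix $A\in\mathbb R^{n\times n}$ whose dimension $k$ grows with $n$. The standard example is the space of occupied states in an electronic structure calculation. A product with $A$ then costs about $n$ operations, whereas keeping $k$ vectors orthogonal costs about $nk^2$.

Saad [20] singled out this imbalance as a problem that numerical analysts had neglected. He proposed to run the Lanczos algorithm on a polynomial in $A$, which buys a shorter basis with more matrix-vector products; see also [4, 26]. The basis still has at least $k$ vectors, so the term $nk^2$ remains. This leaves the question of how much orthogonalization can be exchanged for filtering.

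Later work has reduced this cost in several ways.

- Spectrum slicing [21] with $s$ slices divides the orthogonalization work by $s$ and multiplies the filter degree by about $s$. For evenly spread eigenvalues the two costs balance at $nk^{3/2}$. Slicing cannot split a multiple eigenvalue.
- Randomized block Krylov and deflation methods [17, 1] use few products but retain a term $nk^2$. So do methods based on sketched Gram–Schmidt [2, 11].
- Stable fast matrix multiplication [10] lowers $nk^2$ to about $nk^{\omega-1}$, and rectangular algorithms give a further gain when $k\ll n$. Dense eigensolvers reach about $n^\omega$ [3, 22, 24]. For $k$ proportional to $n$, these bounds exceed the size of the output by a power of $n$, even with the recently announced $\omega\le 9/4$ [19].
- Linear scaling methods avoid the problem by exploiting decay in the entries of the spectral projector [6]. Useful decay depends on the geometry of the graph of $A$.

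We show that all of the orthogonalization, apart from that of blocks with polylogarithmically many columns, can be exchanged for filtering. A filter of resolution $\delta$ has degree about $1/\delta$, so applying it once to $k$ vectors takes about $k/\delta$ products and $nk/\delta$ other operations. Up to logarithmic factors, our randomized algorithm produces an orthonormal basis within this budget. Here $k$ counts the eigenvalues within $\delta$ of the target interval. More precisely, $k$ can be replaced by the largest number $M$ of these eigenvalues in one window of width $\delta$. No spectral gap is required, but without one the computed space may include directions from the margins of width $\delta$.

To our knowledge the result is new already when $A$ is an orthogonal projector of rank $k$. In that case it gives an orthonormal basis of the range from $\tilde O(k)$ inexact products and $\tilde O(nk)$ other floating-point operations.

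Several ingredients are borrowed. Obtaining many filtered vectors from one Chebyshev or time-propagation sequence is the principle of filter diagonalization [18, 15], and it is also used for graph wavelets [12]. One such sequence sees only one direction in each eigenspace, so we first spread the eigenvalues by a perturbation. Selecting a basis of a subspace by diagonalizing a second operator compressed to it goes back to Kivelson's construction of Wannier functions [14]. Random perturbations are used to separate eigenvalues in the dense algorithms of [5, 3]. The spacing estimate that we need is Minami's [16], in the form proved by Combes, Germinet, and Klein [8].

What we add is a perturbation that is itself made of filters. It is cheap to apply, it spreads every cluster at nearly the best possible density, and it mixes only eigenvectors with nearby eigenvalues. We also fold the spectrum, so that all windows share the same products with $A$.

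Section 2 develops the algorithm and proves the main theorem. Section 3 gives applications. The results are complexity bounds: the logarithmic factors are large, and we report no numerical tests.

## 2. Polynomial filtering with many filters

Norms are 2-norms unless marked otherwise, and eigenvalues are counted with multiplicity. For a symmetric matrix $H$ and a set $E$, the spectral projector is written $1_E(H)$.

As is natural for Chebyshev expansions, we locate eigenvalues by their angles, that is, by the eigenvalues of $\Theta=\arccos A$. For an interval $S$ of angles, $S_\delta$ denotes its closed $\delta$-neighborhood. We put
$$L=\log_2\frac{n}{\delta\varepsilon},$$
and $\tilde O$ hides a fixed power of $L$.

Arithmetic follows the standard floating-point model with unit roundoff $u$ and no overflow or underflow [13]. The matrix, of order $n\ge2$, is accessed only through a routine that returns $Ax$ with error at most $n^{O(1)}u\|x\|$. The ordinary sparse product is such a routine when $\|A\|\le1$.

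**Theorem 2.1.** *Let $0<\delta,\varepsilon\le 1/2$, let $A\in\mathbb R^{n\times n}$ be symmetric with $\|A\|\le\cos\delta$, and let $S\subset[\delta,\pi-\delta]$ be a closed interval. Suppose that every subinterval of $S_\delta$ of length $\delta$ contains at most $M$ eigenvalues of $\Theta$, where $1\le M\le n$.*

*Algorithm 2.1 below works with $O(L)$ bits of precision and uses $\tilde O(M/\delta)$ products with $A$ and $\tilde O(nM/\delta)$ other operations. It returns a matrix $U\in\mathbb R^{n\times r}$ and a diagonal matrix $\Lambda$. With probability at least $1-\varepsilon$, there is a matrix $Q$ with $Q^TQ=I$ and $\|U-Q\|\le\varepsilon$ such that*
$$\|(I-QQ^T)\,1_S(\Theta)\|\le\varepsilon,\qquad \|(I-1_{S_\delta}(\Theta))\,Q\|\le\varepsilon, \tag{1}$$
$$\|AQ-Q\Lambda\|\le\delta . \tag{2}$$

By (1), the number $r$ lies between the numbers of eigenvalues in $S$ and in $S_\delta$. If these numbers agree, then $\|QQ^T-1_S(\Theta)\|\le2\varepsilon$. Section 3.4 shows that $M$ need not be known in advance.

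### 2.1. Rationale and conventions

Consider first a projector $P$ of rank $k$. Let $\Omega$ be a sparse random matrix with $\tilde O(k)$ columns, let $D$ be a random diagonal matrix, and put $H=P\Omega D\Omega^TP$. The range of $P$ has an orthonormal basis of eigenvectors of $H$, and their eigenvalues are spread with density $\tilde O(k)$. Filters in $H$ of degree $\tilde O(k)$ can therefore isolate groups of logarithmically many eigenvalues. All these filters can be applied at once with the fast Fourier transform (FFT). Vectors from different groups are automatically orthogonal.

With exact arithmetic and an exact projector, the Lanczos recurrence for $H$ would itself produce an orthonormal basis, provided that the eigenvalues were simple. That recurrence loses orthogonality under small errors, which is why reorthogonalization is needed in the first place. Rounding errors are thus part of the problem, and we account for them throughout.

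Let $q=2\lceil c_0L\rceil$, where $c_0$ is a large constant, and put
$$u=2^{-q},\qquad \tau=2^{-q/2},\qquad W=qn/\delta .$$
A quantity is *negligible* if it is at most $W^c2^{-q}$, and *small* if it is at most $W^c\tau$. Here $c$ stands for constants that do not depend on $c_0$. Only finitely many occur, so $c_0$ can be chosen last to make every small quantity at most $\varepsilon\delta/10$. Every negligible quantity is then at most $\tau/10$. We also assume that $q\ge 8$.

A procedure for a linear map $F$ is *accurate* if it returns $Fx$ with an error that is a negligible multiple of $\|x\|$. A composition of a bounded number of accurate procedures, for maps of norm at most $W^c$, is accurate. Scalar coefficients are computed with negligible error.

We use the following result of Cohen [7], specialized to distortion $1/2$ and failure probability $2^{-q}$.

**Lemma 2.2 (sparse embeddings [7]).** *Let $1\le d\le 2^q$. There is a random sparse sign matrix $\Omega\in\mathbb R^{n\times m}$, with $q\le m=O(dq)$, whose rows have unit norm and $O(q)$ nonzero entries, with the following property. For any fixed subspace of dimension at most $d$, with probability at least $1-2^{-q}$,*
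$$\tfrac12\|x\|^2\le\|\Omega^Tx\|^2\le\tfrac32\|x\|^2\quad\text{for all $x$ in the subspace.} \tag{3}$$

Note that $\|\Omega\|\le\sqrt n$.

### 2.2. The base filter function

As in [20], the base filter is a spline. Let $\phi$ be the probability density of $\zeta_0+\zeta_1+\dots+\zeta_q$, where the $\zeta_i$ are independent, $\zeta_0$ is uniform on $[-\frac12,\frac12]$, and the others are uniform on $[-\frac1{2q},\frac1{2q}]$. Then $\phi$ is even and continuous, it is positive exactly on $(-1,1)$, and
$$\sum_{j\in\mathbb Z}\phi(x-j)=1 . \tag{4}$$
Only $j=\lfloor x\rfloor$ and $j=\lfloor x\rfloor+1$ can contribute to this sum. The Fourier transform satisfies
$$\hat\phi(\xi)=\frac{\sin(\xi/2)}{\xi/2}\left(\frac{\sin(\xi/2q)}{\xi/2q}\right)^{q},\qquad |\hat\phi(\xi)|\le\frac2{|\xi|}\min\Big\{1,\Big(\frac{2q}{|\xi|}\Big)^q\Big\}. \tag{5}$$
In particular, $\int|\xi\hat\phi(\xi)|\,d\xi\le12q$.

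All translates of this filter can be applied for about the price of one.

**Lemma 2.3.** *Let $N$ be a power of two with $2\le N\le W^c$. Let $\Psi$ be symmetric with spectrum in $[0,\pi]$, and put $h_j=\phi(N\Psi/\pi-j)$ for $1\le j<N$. Given an accurate procedure for $\cos\Psi$, there are accurate procedures for*
$$\text{analysis: } x\mapsto(h_jx)_j,\qquad\text{synthesis: }(x_j)_j\mapsto\sum_jh_jx_j .$$
*Each makes $O(qN)$ calls to the given procedure and uses $\tilde O(nN)$ other operations.*

*Proof.* The function $\phi(N\theta/\pi-j)$ is supported in $[0,\pi]$. Its cosine series on that interval is
$$\sum_{t\ge0}w_t\cos\frac{\pi jt}{N}\cos t\theta,\qquad w_0=\frac1N,\qquad w_t=\frac2N\,\hat\phi\Big(\frac{\pi t}N\Big)\quad(t\ge1).$$
Truncate it at $t_*=2qN$. By (5), the error is at most
$$\frac2\pi\int_{2\pi q}^\infty\frac2\xi\Big(\frac{2q}\xi\Big)^qd\xi=\frac{4}{\pi q}\,\pi^{-q}\le2^{-q}.$$

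Put $B=\cos\Psi$, so that $\cos t\Psi=C_t(B)$, where $C_t$ is the Chebyshev polynomial of the first kind. For the analysis, generate $y_t=C_t(B)x$, $t\le t_*$, by the three-term recurrence. Add up the vectors $w_ty_t$ according to $t$ modulo $2N$. One FFT of length $2N$ for each of the $n$ coordinates then gives $\sum_tw_t\cos(\pi jt/N)y_t$ for all $j$.

For the synthesis, obtain $z_t=w_t\sum_j\cos(\pi jt/N)x_j$ by FFTs of the same length. Then evaluate $\sum_tC_t(B)z_t$ by Clenshaw's recurrence. The operation counts follow.

In either recurrence, an error made at one step reaches a later step multiplied by a Chebyshev polynomial of the second kind in $B$. That matrix has norm at most $t_*+1$. Each local error is a negligible multiple of the norms of the vectors entering the step. By induction over the steps, the computed vectors stay below $W^c$ times the norm of the input, and the accumulated errors are a negligible multiple of that norm. The sums and the FFTs also have negligible errors [13, Chapters 4 and 24]. ∎

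### 2.3. Spreading the eigenvalues

From now on $N$ is a power of two with $8\pi q/\delta\le N=O(q/\delta)$, and
$$X=N\Theta/\pi,\qquad h_j=\phi(X-j),\quad 1\le j<N .$$
The spectrum of $X$ lies in $[8q,N-8q]$, so $\sum_jh_j=I$.

Let $T$ be an interval with integer endpoints that contains $(N/\pi)S$ and extends it by at most $2$ on each side. Write $T(t)$ for the closed $t$-neighborhood of $T$. Then
$$T(7q)\subset(N/\pi)S_\delta\subset[0,N]. \tag{6}$$
Let $J$ be the set of integers in $T(2q+11)$. The hypothesis on $M$ is used only through its consequence
$$\operatorname{rank}h_j\le M\qquad(j\in J). \tag{7}$$

Draw $\Omega\in\mathbb R^{n\times m}$ from Lemma 2.2 with $d=M$. Except with negligible probability, (3) holds on the range of every $h_j$, $j\in J$. *We fix such an $\Omega$.*

For $j\in J$, let $D_j$ be an $m\times m$ diagonal matrix. All diagonal entries of these matrices are independent and uniform on $[0,1]$. Define
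$$V_0=\sum_{j\in J}h_j\,\Omega D_j\Omega^Th_j,\qquad H=\sum_{j=1}^{N-1}j\,h_j+V_0,\qquad V=H-X. \tag{8}$$
By (3), $0\preceq V_0\preceq\frac32\sum_jh_j^2\preceq\frac32I$. By (4), $\|\sum_jjh_j-X\|\le1$. Moreover, $h_j$ involves only the eigenvalues of $X$ in $(j-1,j+1)$. Hence, for every value of the $D_j$ and every real $t$,
$$\|V\|\le3,\qquad 1_{[t,\infty)}(X)\,V=1_{[t,\infty)}(X)\,V\,1_{[t-2,\infty)}(X). \tag{9}$$
The corresponding identity holds for left half-lines.

Thus $V$ is banded with respect to the spectrum of $X$. This yields a decay estimate of Combes–Thomas type [9].

**Lemma 2.4.** *Let $E$ be a closed interval and $E^+$ its closed $2q$-neighborhood. Then*
$$\|(I-1_{E^+}(X))\,1_E(H)\|\le2^{1-q},\qquad\|(I-1_{E^+}(H))\,1_E(X)\|\le2^{1-q}.$$

*Proof.* Fix $y\in\mathbb R$, and let $F_s=1_{[y+2s,\infty)}(X)\,1_{(-\infty,y]}(H)$ for $s=0,1,\dots$. By (9), for $s\ge1$,
$$XF_s-F_sH=-1_{[y+2s,\infty)}(X)\,V\,F_{s-1}.$$
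In this Sylvester equation, $X$ acts on a subspace where $X\succeq y+2s$, and $H$ on one where $H\preceq y$. Therefore
$$F_s=\int_0^\infty e^{-tX}(XF_s-F_sH)e^{tH}\,dt,\qquad\|F_s\|\le\frac{3}{2s}\|F_{s-1}\|.$$
Since $\|F_0\|\le1$ and $q!\ge3^q$, we get $\|F_q\|\le(3/2)^q/q!\le2^{-q}$.

The same bound holds with the directions of both half-lines reversed. The complement of $E^+$ consists of two half-lines, each at distance $2q$ from $E$. Adding their contributions proves both assertions. ∎

The next lemma is the eigenvalue counting estimate of [16, 8]. We repeat the argument of [8], because our vectors $v_\alpha$ are not orthonormal and control only part of the spectrum.

**Lemma 2.5.** *Let $H(d)=H_0+\sum_{\alpha=1}^{\nu}d_\alpha v_\alpha v_\alpha^T$, where $H_0$ is symmetric and the $d_\alpha$ are independent and uniform on $[0,1]$. Let $E$ be a bounded interval and let $\kappa>0$. Suppose that, for every $d\in[0,1]^\nu$, each unit eigenvector $\psi$ of $H(d)$ with eigenvalue in $E$ satisfies $\sum_\alpha(v_\alpha^T\psi)^2\ge\kappa$. Then the number $n_E$ of eigenvalues in $E$ satisfies*
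$$\Pr(n_E\ge s)\le\frac1{s!}\Big(\frac{\nu|E|}\kappa\Big)^s,\qquad s=1,2,\dots .$$

*Proof.* We use the spectral averaging inequality [8, (2.2)]. After rescaling, it states that for any symmetric $H_1$ and any vector $v$,
$$\int_0^1v^T1_E(H_1+tvv^T)\,v\,dt\le|E|. \tag{10}$$
The hypothesis gives $\kappa n_E\le\sum_\alpha v_\alpha^T1_E(H(d))v_\alpha$.

Let $n_E^\alpha$ be the count obtained when $d_\alpha$ is replaced by an independent copy. This is a change of rank one, so interlacing gives $n_E-1\le n_E^\alpha$. The falling factorial $(x)_s=x(x-1)\cdots(x-s+1)$ is nondecreasing on the nonnegative integers. Hence
$$(n_E)_s\le\frac1\kappa\sum_\alpha v_\alpha^T1_E(H(d))v_\alpha\,(n_E^\alpha)_{s-1}.$$
The count $n_E^\alpha$ does not depend on $d_\alpha$ and has the same distribution as $n_E$. Integrating each term first over $d_\alpha$ and using (10), we find
$$\mathbb E\,(n_E)_s\le\frac{\nu|E|}\kappa\,\mathbb E\,(n_E)_{s-1}.$$
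Induction and Markov's inequality complete the proof. ∎

We now introduce a fine grid of spacing $1/b$. Put
$$b=1400\,m,\qquad\mathcal L=\{\ell\in\mathbb Z:\ \ell/b\in T(2q+3)\},\qquad E_\ell=\Big[\frac{\ell-1}b,\frac{\ell+2q}b\Big].$$
Note that $|E_\ell|\le3q/b\le1$.

**Proposition 2.6.** *Except with negligible probability, every interval $E_\ell$, $\ell\in\mathcal L$, contains fewer than $q$ eigenvalues of $H$.*

*Proof.* Fix $\ell\in\mathcal L$, so that $E_\ell\subset T(2q+4)$. Let $J_\ell\subset J$ be the set of integers within distance $7$ of $E_\ell$. It has at most $16$ elements.

Condition on the $D_j$ with $j\notin J_\ell$. Then $H$ has the form of Lemma 2.5, with the $\nu\le16m$ vectors $h_j\Omega e_i$, where $j\in J_\ell$ and $1\le i\le m$.

Let $H\psi=x\psi$ with $\|\psi\|=1$ and $x\in E_\ell$. By (9), $\|(X-x)\psi\|\le3$, so $\|1_{[x-6,x+6]}(X)\psi\|^2\ge3/4$. For $|y-x|\le6$, identity (4) gives $\sum_{j\in J_\ell}\phi(y-j)^2\ge1/2$. Together with (3), this shows that
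$$\sum_{j\in J_\ell}\|\Omega^Th_j\psi\|^2\ge\frac12\sum_{j\in J_\ell}\|h_j\psi\|^2\ge\frac3{16}.$$
Lemma 2.5 therefore applies with $\kappa=3/16$. The probability of $q$ or more eigenvalues in $E_\ell$ is at most
$$\frac1{q!}\Big(\frac{256\,mq}b\Big)^q\le\Big(\frac{256\,e\,m}b\Big)^q\le2^{-q}.$$
Finally, $\mathcal L$ has at most $bN+1$ elements. ∎

### 2.4. Folding the spectrum

We wish to apply the fine filters
$$g_\ell(H)=\phi(bH-\ell),\qquad\ell\in\mathcal L.$$
A direct use of Lemma 2.3 would need $\tilde O(bN)$ products with $H$, each costing $\tilde O(N)$ products with $A$. This is too much by a factor of about $1/\delta$. We remove this factor by reducing the coefficients $j$ in (8) modulo $16q$.

For $0\le\rho<16q$, let $\sigma_\rho(j)$ be the integer in $(-8q,8q]$ congruent to $j-\rho$ modulo $16q$. Define
$$K_\rho=\sum_{j=1}^{N-1}\sigma_\rho(j)\,h_j+V_0,\qquad\chi_z=\sum_{|j-z|\le2q+1}h_j .$$
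Then $\|K_\rho\|\le9q$. A filter in $K_\rho$ acts on many distant parts of the spectrum at once, and the coarse filters $\chi_z$ separate the results.

**Lemma 2.7.** *Write $\ell\in\mathcal L$ as $\ell=zb+i$ with $0\le i<b$, and let $\rho\equiv z\pmod{16q}$. Then*
$$\|\chi_z\,\phi(bK_\rho-i)-g_\ell(H)\|$$
*is negligible.*

*Proof.* Put $f(x)=\phi(bx-i)$ and $\hat H=H-zI$, so that $g_\ell(H)=f(\hat H)$. Let $\Pi=1_{[-4q-2,\,4q+2]}(\hat H)$.

The function $g_\ell$ vanishes outside $[z-1,z+1]$. The matrix $\chi_z$ is a function of $X$ with values in $[0,1]$. It equals $1$ at eigenvalues within $2q+1$ of $z$, and $0$ at eigenvalues at distance at least $2q+2$. Lemma 2.4 gives
$$\|(I-\chi_z)g_\ell(H)\|\le2^{1-q},\qquad\|\chi_z(I-\Pi)\|\le2^{1-q}. \tag{11}$$

Next,
$$K_\rho-\hat H=\sum_j(\sigma_\rho(j)-j+z)\,h_j$$
is a function of $X$ of norm at most $2N$. It vanishes at eigenvalues within $8q-1$ of $z$. Since $\Pi$ commutes with $\hat H$, Lemma 2.4 gives
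$$\|\Pi K_\rho-\hat H\Pi\|=\|\Pi(K_\rho-\hat H)\|\le4N2^{-q}.$$
Differentiating $e^{\mathrm i(t-s)\hat H}\,\Pi\, e^{\mathrm isK_\rho}$ with respect to $s$ shows that
$$\|\Pi e^{\mathrm itK_\rho}-e^{\mathrm it\hat H}\Pi\|\le4N|t|\,2^{-q}.$$
By Fourier inversion and (5),
$$\|\Pi f(K_\rho)-f(\hat H)\Pi\|\le4N2^{-q}\,\frac b{2\pi}\int|\xi\hat\phi(\xi)|\,d\xi\le8Nbq\,2^{-q}. \tag{12}$$
Using (11), (12), and $f(\hat H)\Pi=g_\ell(H)$, we obtain, up to negligible errors,
$$\chi_zf(K_\rho)\approx\chi_z\Pi f(K_\rho)\approx\chi_zg_\ell(H)\approx g_\ell(H).\qquad∎$$

**Proposition 2.8.** *There is an accurate procedure for $x\mapsto(g_\ell(H)x)_{\ell\in\mathcal L}$ that uses $O(q^7M/\delta)$ products with $A$ and $\tilde O(nM/\delta)$ other operations.*

*Proof.* With $D_j=0$ for $j\notin J$, we have
$$K_\rho x=\sum_jh_j\big[\sigma_\rho(j)\,x+\Omega D_j\Omega^T(h_jx)\big].$$
This takes one analysis and one synthesis from Lemma 2.3 with $\Psi=\Theta$, and at most $N$ products with each of $\Omega$ and $\Omega^T$. Only the first $q$ bits of the entries of the $D_j$ are needed. We thus have an accurate procedure for $K_\rho$ that uses $O(qN)$ products with $A$ and $\tilde O(nN)$ other operations.

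Let $N'$ be the least power of two with $N'\ge18qb$, and put
$$\Psi=\frac\pi2I+\frac{\pi b}{N'}K_\rho .$$
The spectrum of $\Psi$ lies in $[0,\pi]$. We have $\cos\Psi=-\sin(\pi bK_\rho/N')$, and the argument of the sine has norm at most $\pi/2$. Its Taylor polynomial of degree $2q+1$ therefore gives an accurate procedure for $\cos\Psi$ with $O(q)$ products with $K_\rho$. Since
$$\phi\big(N'\Psi/\pi-(N'/2+i)\big)=\phi(bK_\rho-i),$$
one analysis for $\Psi$ yields $\phi(bK_\rho-i)x$ for all $0\le i<b$.

Apply one analysis for $\Theta$ to each of these $b$ vectors. Summing neighboring outputs gives $\chi_z\phi(bK_\rho-i)x$ for all relevant $z\equiv\rho$. By Lemma 2.7, these are the vectors $g_{zb+i}(H)x$, up to a negligible multiple of $\|x\|$. Procedures have been nested only to a bounded depth, so the whole procedure is accurate.

Summed over the $16q$ values of $\rho$, the number of products with $A$ is
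$$16q\,\big[O(qN')\cdot O(q)\cdot O(qN)+b\cdot O(qN)\big]=O(q^7M/\delta),$$
because $b=O(qM)$, $N'=O(q^2M)$, and $N=O(q/\delta)$. The other operations number $\tilde O(n)$ times as many. ∎

### 2.5. The algorithm

The fine filters are applied to a thin random block. Filters that return almost nothing mark gaps in the spectrum of $H$. Between two such gaps, the filters add up to nearly a spectral projector.

**Algorithm 2.1.** *Orthonormal basis by filter banks.*

*Input:* a routine for $A$, the interval $S$, and $\delta$, $\varepsilon$, $M$. *Output:* $U$ and $\Lambda$.

1. Draw $\Omega$ and the $D_j$ as in section 2.3. Independently draw $G\in\mathbb R^{n\times p}$ from Lemma 2.2 with $d=q$, so that $p=O(q^2)$.
2. Compute $Y_\ell\approx g_\ell(H)G$ for all $\ell\in\mathcal L$, by applying Proposition 2.8 to each column of $G$.
3. Call $\ell$ *active* if $\|Y_\ell\|_F>\tau$. Split the active indices into maximal runs of consecutive integers. Keep the runs that contain an index $\ell$ with $\ell/b\in T(2q+1)$.
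4. For each kept run $R$:
   - Form $Z=\sum_{\ell\in R}Y_\ell$, and diagonalize the $p\times p$ matrix $Z^TZ\approx O\Delta O^T$.
   - Let $\Delta_1$ hold the diagonal entries of $\Delta$ that exceed $1/4$, and let $O_1$ hold the corresponding columns of $O$.
   - Set $U_R=ZO_1\Delta_1^{-1/2}$ and $\Lambda_R=\cos\big(\pi\min R/(bN)\big)I$.
5. Return $U=[U_R]_R$ and $\Lambda=\operatorname{diag}(\Lambda_R)_R$.

No inner product is ever formed between vectors from different runs.

### 2.6. Accuracy and cost

Fix an orthonormal eigenbasis of $H$, ordered by eigenvalue. It is independent of $G$. Except with probability $n2^{-q}$, the matrix $G$ therefore satisfies (3) on the span of every set of at most $q$ consecutive eigenvectors. We assume this event and that of Proposition 2.6.

For a run $R$, put
$$E_R=\Big(\frac{\min R-1}b,\frac{\max R+1}b\Big),\qquad P_R=1_{E_R}(H).$$
Different runs are separated by at least one inactive index. The open intervals $E_R$ are thus disjoint, and the projectors $P_R$ are mutually orthogonal.

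**Proposition 2.9.** *For each kept run $R$ there is an orthonormal basis $Q_R$ of the range of $P_R$ such that $\|U_R-Q_R\|$ is small. Moreover,*
$$1_{T(2q)}(H)\preceq\sum_{R\text{ kept}}P_R\preceq1_{T(2q+2)}(H). \tag{13}$$

*Proof.* The errors in $Y_\ell$ and in its computed norm are negligible. So if $\ell$ is active, then $g_\ell(H)\ne0$. If $\ell\in\mathcal L$ is inactive, then $\|g_\ell(H)G\|\le2\tau$. In the latter case, let $\psi$ be a vector of the eigenbasis, with eigenvalue $x$. Then $g_\ell(x)\|G^T\psi\|\le2\tau$, and (3) gives
$$g_\ell(x)\le3\tau\qquad\text{for every inactive $\ell$ and every eigenvalue $x$ of $H$.} \tag{14}$$

*Runs are short.* At any point, at most two of the functions $g_\ell$ are nonzero. If $\ell,\dots,\ell+2q-1$ were all active, $E_\ell$ would contain at least $q$ eigenvalues, contrary to Proposition 2.6. Hence every run has fewer than $2q$ elements. It follows that $E_R\subset E_{\min R}$ and $\operatorname{rank}P_R<q$.

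For a kept run we also get $E_R\subset T(2q+2)$, which proves the upper bound in (13). In addition, the two indices adjacent to a kept run lie in $\mathcal L$, and so they are inactive.

*No wanted eigenvalue is missed.* Let $x\in T(2q)$ be an eigenvalue of $H$. By (4), $g_\ell(x)\ge1/2$ for some $\ell$ with $|\ell/b-x|<1/b$. By (14), this index is active. Its run $R$ is kept, and $x\in E_R$. This proves the lower bound in (13).

*Each run gives a projector.* Let $R$ be kept, and put $g_R=\sum_{\ell\in R}g_\ell$. This function vanishes outside $E_R$. Let $x\in E_R$ be an eigenvalue. At least one of the indices $\lfloor bx\rfloor$ and $\lfloor bx\rfloor+1$ belongs to $R$. The other belongs to $R$ or is inactive. By (4) and (14), $1-3\tau\le g_R(x)\le1$. Therefore $\|g_R(H)-P_R\|\le3\tau$, and $\|Z-P_RG\|$ is small.

*The local basis is accurate.* The range of $P_R$ is spanned by fewer than $q$ consecutive eigenvectors. By (3), the matrix $G^TP_RG$ has $\operatorname{rank}P_R$ eigenvalues in $[\frac12,\frac32]$, and its other eigenvalues are zero.

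The classical Jacobi method diagonalizes $Z^TZ$ with negligible backward error in $q^{O(1)}$ operations [25, Chapter 5]. After a negligible change we may take $O$ to be exactly orthogonal, and then $\|G^TP_RG-O\Delta O^T\|$ is small. By Weyl's inequality, $\Delta_1$ has order $\operatorname{rank}P_R$.

The matrix $\tilde U=P_RGO_1\Delta_1^{-1/2}$ has its columns in the range of $P_R$. Both $\|U_R-\tilde U\|$ and $\|\tilde U^T\tilde U-I\|$ are small. We take $Q_R=\tilde U(\tilde U^T\tilde U)^{-1/2}$. ∎

*Proof of Theorem 2.1.* The events assumed for $\Omega$, the $D_j$, and $G$ fail with negligible total probability, which is less than $\varepsilon$.

Let $Q=[Q_R]_R$, over the kept runs. Its columns are orthonormal, and $QQ^T=\sum_RP_R$. There are at most $n$ blocks, so $\|U-Q\|$ is small.

By (13) and Lemma 2.4,
$$\|(I-QQ^T)1_T(X)\|\le\|(I-1_{T(2q)}(H))\,1_T(X)\|\le2^{1-q},$$
$$\|(I-1_{T(4q+2)}(X))Q\|\le\|(I-1_{T(4q+2)}(X))\,1_{T(2q+2)}(H)\|\le2^{1-q}.$$
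Since $(N/\pi)S\subset T$, these inequalities and (6) imply (1).

For (2), put $A'=\cos(\pi H/N)$ and recall that $A=\cos(\pi X/N)$. For symmetric $B_1$ and $B_2$ we have $\|e^{\mathrm iB_1}-e^{\mathrm iB_2}\|\le\|B_1-B_2\|$. Hence (9) gives $\|A-A'\|\le3\pi/N$.

All points of $E_R$ are within distance $1$ of $\min R/b$. So $\|A'Q_R-Q_R\Lambda_R\|\le\pi/N$, apart from the negligible rounding of $\Lambda_R$. These residual blocks have mutually orthogonal ranges, so the same bound holds for $A'Q-Q\Lambda$. Since $4\pi/N\le\delta/(2q)$, inequality (2) follows.

Step 2 uses $p\cdot O(q^7M/\delta)=O(L^9M/\delta)$ products with $A$ and $\tilde O(nM/\delta)$ other operations. Steps 3 and 4 spend $\tilde O(n)$ operations on each of at most $bN+1=\tilde O(M/\delta)$ indices. Step 1 is within the same bound. ∎

## 3. Applications and extensions

### 3.1. Invariant subspaces separated by a gap

The first consequence concerns the problem that motivated [20]. The wanted eigenvalues may lie at the end of the spectrum or in its interior.

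**Corollary 3.1.** *Let $A$ be symmetric with spectrum in $[0,1]$, and let $[a_0,a]\subset[0,1]$ and $0<g\le1$ be given. Suppose that $k\ge1$ eigenvalues lie in $[a_0,a]$, and that all others are at distance at least $g$ from this interval. Let $P=1_{[a_0,a]}(A)$. Then*
$$\tilde O\Big(k\,\frac{\sqrt{a+g}}g\Big)\ \text{products with $A$}\quad\text{and}\quad\tilde O\Big(nk\,\frac{\sqrt{a+g}}g\Big)\ \text{other operations},$$
*with $O(\log(n/(g\varepsilon)))$ bits of precision, suffice to compute, with probability at least $1-\varepsilon$, a matrix $U\in\mathbb R^{n\times k}$ such that $\|U^TU-I\|\le\varepsilon$ and $\|UU^T-P\|\le\varepsilon$.*

*Proof.* Put $\gamma=1-g/2$ and $\delta=g/(3\sqrt{a+g})$. Then $\delta^2\le g/9$, so $\gamma(I-2A)$ has norm at most $\cos\delta$.

An eigenvalue $\lambda$ of $A$ corresponds to the angle $\theta(\lambda)=\arccos(\gamma(1-2\lambda))$. For $0\le\lambda\le\min(1,a+g)$,
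$$\sin^2\theta\le2(1-\cos\theta)\le5(a+g),\qquad\theta'(\lambda)=\frac{2\gamma}{\sin\theta}\ge\frac1{\sqrt{5(a+g)}}.$$
All unwanted angles are therefore farther than $\delta$ from $S=[\theta(a_0),\theta(a)]$. Apply Theorem 2.1 to $\gamma(I-2A)$ with $M=k$ and with $\varepsilon/5$ in place of $\varepsilon$. ∎

For a fixed gap and a matrix with $O(n)$ nonzero entries, the total work is $\tilde O(nk)$. This is optimal up to logarithmic factors for any method that writes out an $n\times k$ array. When $a=O(g)$, the number of products is $\tilde O(k/\sqrt g)$. This has the same form as the lower bound of Simchowitz, El Alaoui, and Recht [23] for dominant eigenspaces with relative gap $g$.

Two special cases involve a single eigenvalue of multiplicity $k$, where slicing gives no saving. If $P$ is an orthogonal projector of rank $k$, take $A=I-P$, $a=0$, and $g=1$. Its range is orthonormalized with $\tilde O(k)$ products and $\tilde O(nk)$ other operations.

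If $B\in\mathbb R^{n\times n}$ has nullity $k$ and its nonzero singular values lie in $[1/\kappa,1]$, take $A=B^TB$, $a=0$, and $g=\kappa^{-2}$. An orthonormal basis of its null space costs $\tilde O(\kappa k)$ products with $B$ and $B^T$ and $\tilde O(\kappa nk)$ other operations.

### 3.2. Evenly spread eigenvalues

The difference between $M$ and $k$ matters when there is no gap. Suppose that $S$ contains $k$ angles, and that every window of length $\delta$ in $S_\delta$ contains $O(k\delta/|S|)$ angles, where $|S|/k\le\delta\le|S|$. Theorem 2.1 then uses
$$\tilde O(k/|S|)\ \text{products}\quad\text{and}\quad\tilde O(nk/|S|)\ \text{other operations}.$$
Under this assumption, sharpening the resolution down to the mean spacing of the eigenvalues affects only the logarithmic factors. Filtering $k$ vectors separately at that resolution would take about $k^2/|S|$ products.

### 3.3. Low-rank approximation

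The other application emphasized in [20] is the replacement of a truncated singular value decomposition by a filter. Theorem 2.1 provides an explicit orthonormal factor as well.

**Corollary 3.2.** *Let $B\in\mathbb R^{n\times n'}$ with $n'\le n$ and $\|B\|\le1$, and let $0<\eta<\sigma\le1$. Suppose that at most $k$ singular values of $B$ exceed $\sigma-\eta$, where $1\le k\le n$. With $\tilde O(k/\eta)$ products with $B$ and $B^T$ and $\tilde O(nk/\eta)$ other operations, one can compute a matrix $U$ with the following property. With probability at least $1-\varepsilon$, it is within $\varepsilon$ of a matrix $Q$ that has at most $k$ orthonormal columns and satisfies*
$$\|B-QQ^TB\|\le\sigma+\varepsilon .$$

*Proof.* Put $\delta=\eta/2$ and $A=\cos\delta\,(I-2BB^T)$. A singular value $s$ corresponds to the angle $\theta(s)$ defined by
$$\cos\theta(s)=\cos\delta\,\cos(2\arcsin s).$$
This is the relation between the sides of a right spherical triangle, so the triangle inequality gives $|\theta(s)-2\arcsin s|\le\delta$. Hence
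$$\theta(\sigma)-\theta(\sigma-\eta)\ge2\eta-2\delta>\delta.$$
With $S=[\theta(\sigma),\pi-\delta]$, the set $S_\delta$ therefore contains at most $k$ angles. Apply Theorem 2.1 with $M=k$. Then $r\le k$, and
$$\|(I-QQ^T)B\|\le\|(I-QQ^T)1_S(\Theta)\|+\|(I-1_S(\Theta))B\|\le\varepsilon+\sigma.\qquad∎$$

Here $\eta$ is measured relative to $\|B\|$. The bounds of [17, 1] are relative to the first discarded singular value, so they require fewer products when that value is small. In exchange, they contain a term proportional to $nk^2$.

### 3.4. Estimating the number of eigenvalues in a window

The stochastic count of [20, section 3.4], combined with Lemma 2.3, supplies the parameter $M$.

**Proposition 3.3.** *Let $M_*\ge1$ be the least admissible value of $M$ in Theorem 2.1. With $\tilde O(1/\delta)$ products and $\tilde O(n/\delta)$ other operations, one can compute an integer $M$ that, except with negligible probability, satisfies (7) and $M\le3M_*+2$.*

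*Proof.* Draw $G_0$ from Lemma 2.2 with $d=1$. Except with probability $n2^{-q}$, it satisfies (3) for every vector of a fixed orthonormal eigenbasis of $X$.

For $j\in J$, put $f_j=h_{j-1}+h_j+h_{j+1}$ and $t_j=\|f_jG_0\|_F^2$. One analysis for each of the $O(q)$ columns of $G_0$ gives all $t_j$ with negligible error. Expanding in the eigenbasis shows that
$$\tfrac12\operatorname{tr}f_j^2\le t_j\le\tfrac32\operatorname{tr}f_j^2 .$$
As a function of $X$, the filter $f_j$ takes values in $[0,1]$, equals $1$ on $[j-1,j+1]$, and vanishes outside $(j-2,j+2)$. By (6), we therefore have $\operatorname{rank}h_j\le\operatorname{tr}f_j^2\le M_*$. Take $M=\min\{n,\lceil2\max_jt_j\rceil+1\}$, using the computed values. ∎

Since the proof of Theorem 2.1 uses only (7), this value can be passed to Algorithm 2.1.

## 4. Conclusion

The $nk^2$ cost of orthogonalization is not inherent in the computation of a large invariant subspace. At a given resolution, an orthonormal basis can be computed in finite precision for the cost of filtering the same number of vectors once, up to logarithmic factors and counting the eigenvalues in the margins. The cost is lower still when the eigenvalues are spread over many windows.

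Two limitations remain. First, the cost is proportional to $M/\delta$. Orthogonality and the subspace conditions (1) hold to high accuracy, but individual eigenpairs of $A$ are resolved only to the residual (2). Second, the constants and the factor $L^9$ were chosen to keep the proofs short, and the algorithm as stated is not meant to compete with existing codes. Whether a tuned version can do so is open.

## References

[1] Z. Allen-Zhu and Y. Li, *LazySVD: Even faster SVD decomposition yet without agonizing pain*, in Advances in Neural Information Processing Systems 29, 2016.

[2] O. Balabanov and L. Grigori, *Randomized Gram–Schmidt process with application to GMRES*, SIAM J. Sci. Comput., 44 (2022), pp. A1450–A1474.

[3] J. Banks, J. Garza-Vargas, A. Kulkarni, and N. Srivastava, *Pseudospectral shattering, the sign function, and diagonalization in nearly matrix multiplication time*, Found. Comput. Math., 23 (2023), pp. 1959–2047.

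[4] C. Bekas, E. Kokiopoulou, and Y. Saad, *Computation of large invariant subspaces using polynomial filtered Lanczos iterations with applications in density functional theory*, SIAM J. Matrix Anal. Appl., 30 (2008), pp. 397–418.

[5] M. Ben-Or and L. Eldar, *A quasi-random approach to matrix spectral analysis*, arXiv:1505.08126.

[6] M. Benzi, P. Boito, and N. Razouk, *Decay properties of spectral projectors with applications to electronic structure*, SIAM Rev., 55 (2013), pp. 3–64.

[7] M. B. Cohen, *Nearly tight oblivious subspace embeddings by trace inequalities*, in Proceedings of the 27th ACM-SIAM Symposium on Discrete Algorithms, 2016, pp. 278–287.

[8] J.-M. Combes, F. Germinet, and A. Klein, *Generalized eigenvalue-counting estimates for the Anderson model*, J. Stat. Phys., 135 (2009), pp. 201–216; arXiv:0804.3202.

[9] J.-M. Combes and L. Thomas, *Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators*, Comm. Math. Phys., 34 (1973), pp. 251–270.

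[10] J. Demmel, I. Dumitriu, and O. Holtz, *Fast linear algebra is stable*, Numer. Math., 108 (2007), pp. 59–91.

[11] M. Gubler, T. Park, A. Bussy, J. Laute, N. Marzari, I. Timrov, and L. Grigori, *Randomized block Davidson eigensolvers for plane-wave density-functional theory*, arXiv:2608.24529, 2026.

[12] D. K. Hammond, P. Vandergheynst, and R. Gribonval, *Wavelets on graphs via spectral graph theory*, Appl. Comput. Harmon. Anal., 30 (2011), pp. 129–150.

[13] N. J. Higham, *Accuracy and Stability of Numerical Algorithms*, 2nd ed., SIAM, Philadelphia, 2002.

[14] S. Kivelson, *Wannier functions in one-dimensional disordered systems: Application to fractionally charged solitons*, Phys. Rev. B, 26 (1982), pp. 4269–4277.

[15] V. A. Mandelshtam and H. S. Taylor, *A low-storage filter diagonalization method for quantum eigenenergy calculation or for spectral analysis of time signals*, J. Chem. Phys., 106 (1997), pp. 5085–5090.

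[16] N. Minami, *Local fluctuation of the spectrum of a multidimensional Anderson tight binding model*, Comm. Math. Phys., 177 (1996), pp. 709–725.

[17] C. Musco and C. Musco, *Randomized block Krylov methods for stronger and faster approximate singular value decomposition*, in Advances in Neural Information Processing Systems 28, 2015.

[18] D. Neuhauser, *Bound state eigenfunctions from wave packets: Time→energy resolution*, J. Chem. Phys., 93 (1990), pp. 2611–2616.

[19] OpenAI, *An upper bound of 9/4 for the matrix multiplication exponent*, preprint, github.com/openai/math, 2026.

[20] Y. Saad, *Filtered conjugate residual-type algorithms with applications*, SIAM J. Matrix Anal. Appl., 28 (2006), pp. 845–870.

[21] G. Schofield, J. R. Chelikowsky, and Y. Saad, *A spectrum slicing method for the Kohn–Sham problem*, Comput. Phys. Comm., 183 (2012), pp. 497–505.

[22] R. Shah, *Fast Hermitian diagonalization with nearly optimal precision*, arXiv:2408.09880, 2024.

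[23] M. Simchowitz, A. El Alaoui, and B. Recht, *Tight query complexity lower bounds for PCA via finite sample deformed Wigner law*, in Proceedings of the 50th ACM Symposium on Theory of Computing, 2018; arXiv:1804.01221.

[24] A. Sobczyk, M. Mladenović, and M. Luisier, *Invariant subspaces and PCA in nearly matrix multiplication time*, in Advances in Neural Information Processing Systems 37, 2024.

[25] J. H. Wilkinson, *The Algebraic Eigenvalue Problem*, Clarendon Press, Oxford, 1965.

[26] Y. Zhou, Y. Saad, M. L. Tiago, and J. R. Chelikowsky, *Parallel self-consistent-field calculations via Chebyshev-filtered subspace acceleration*, Phys. Rev. E, 74 (2006), 066704.
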